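# Pure exploration in low rank bandits with a small pool of arms: the exact cost of spanner sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Nakamura, Hatano and Takimoto explore a rank-$d$ bandit with $N$ arms by cycling through $d$ arms of maximal determinant, and they bound the simple regret by $O(d\sqrt{\ln N/n})$. We show that, for $4d\le N\le 2^d$ and large $n$, the worst-case regret of this algorithm is $\Theta(d\ln\ln N/\sqrt n)$. For a general barycentric spanner, the factor $\sqrt{\ln N}$ is unavoidable. Both statements are cases of one tight formula for pools of $d+s$ arms whose determinant cannot be raised by exchanging $k$ arms. The lower bound uses a kernel built from Haar functions and holds for every way of sampling the pool. We also prove a lower bound for all oblivious samplers supported on $d+s$ arms. It gives the minimax regret $\Theta(d\sqrt{\ln N/(sn)})$ when $\sqrt{d\log_2N}\le s\le d/8$.

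## 1 Introduction

In the pure exploration problem of Bubeck, Munos and Stoltz [4], a learner pulls arms for $n$ rounds and then recommends one arm. Its loss, the *simple regret*, is the difference between the best mean reward and that of the recommended arm.

Liu et al. [12] study this problem when the rewards of the $N$ arms are generated by $d$ factors through a known kernel matrix, and the sampler never sees a reward. Their motivating example is a crowdsourcing platform from which the outcomes of tasks are hidden. For a fixed kernel, their sampler pulls only $d$ arms, chosen to maximise a determinant. The platform can thus compare all $N$ workers while hiring a *pool* of $d$, which is the smallest pool that identifies the mean rewards.

Their regret bound is $O(d\sqrt{\ln N/n})$. A pool of $O(d)$ arms is known to give $O(\sqrt{d\ln N/n})$. We ask how much of this difference is due to the analysis, how much to the choice of the pool, and how much to its size.

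The analysis in [12] uses only that the pool is a barycentric spanner, which means that no single exchange raises its determinant. We first show that a pool which also resists exchanges of $\log_2N$ arms is much better: the factor $\sqrt{\ln N}$ becomes $\ln\ln N$. We then construct a kernel on which this factor is attained. Finally, we show that most of the remaining loss is suffered by every small pool.

**Main contributions:** Let $L=\min\{d,\lfloor\log_2N\rfloor\}$.

- For pools of $d+s$ arms whose determinant cannot be raised by exchanging at most $k\le L$ arms, the worst-case simple regret is
$$\Theta\left(\frac d{\sqrt n}\left(\sqrt{\frac L{s+k}}+\ln\frac{s+k}{s+1}\right)\right).$$
Pools of maximal determinant have the rate of $k=L$. The lower bound holds even if the pool is sampled adaptively (Theorems 2 and 3).
- The rate of the maximal determinant can be reached with polynomially many linear optimisation calls (Proposition 1).
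- On some kernel, every oblivious sampler supported on $d+s$ arms has regret $\Omega\big(d\sqrt{L/((s+\sqrt{dL})n)}\big)$. For $s=0$ there is also a kernel that forces $\Omega(d/\sqrt n)$ (Theorem 4).

**Table 1.** Worst-case simple regret in units of $d/\sqrt n$, for $N\ge4d$, $s\le d/8$, and large $d$ and $n$.

| Pool | Upper bound from earlier work | This paper |
|---|---|---|
| Any barycentric spanner | $\sqrt L$ [12] | $\Theta(\sqrt L)$ |
| Maximal determinant, $d$ arms | $\min\{\sqrt L,\ln d\}$ [12, 15] | $\Theta(\ln L)$ |
| Maximal determinant, $d+s$ arms | $\sqrt{L/(s+1)}$ [3, 13] | $\Theta\big(\ln(1+\sqrt{L/(s+1)})\big)$ |
| Best $d$ arms | $\min\{\sqrt L,\ln d\}$ [12, 15] | $\Omega(1)$ and $O(\ln L)$ |
| Best $d+s$ arms, $s\ge\sqrt{dL}$ | $\sqrt{L/s}$ [3, 13] | $\Theta(\sqrt{L/s})$ |

**Related Work:** Barycentric spanners were brought to bandits by Awerbuch and Kleinberg [1]. With larger pools, G-optimal designs [9] and volumetric spanners [7] give regret $O(\sqrt{dL/n})$. For pools of $d+s$ arms, the single-exchange analysis of Madan et al. [13] and Bhaskara et al. [3, Lemma 3.4] bounds the prediction variance of each arm by $O(d/(s+1))$. A union bound then gives their entries in Table 1. Our upper bound replaces this factor by its logarithm, and our example shows that the logarithm is exact.

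Katz-Samuels et al. [8] use Gaussian width to construct designs, also from an optimisation oracle. Maiti et al. [14] show that this width characterises fixed designs under Gaussian noise. These works do not restrict the pool to nearly $d$ arms. Our lower bounds also have to respect the model of [12], where the whole reward vector, noise included, is bounded and lies in the range of the kernel.

Several of our tools have earlier sources. Controlling greedy residuals by determinants is a classical device [6, 17], and adding several points before deleting as many is Mitchell's "excursion" [16]. The entry $\ln d$ in Table 1 follows from the inequality between the $\gamma_2$ norm and the determinant lower bound of Matoušek et al. [15]. Li and Nikolov [11] exploit the small subdeterminants of the Haar matrix in discrepancy theory. We instead use all signed sums of Haar functions, with amplitudes that depend on the level. Scaled Hadamard matrices give poor $k$-exchange optima for the determinant itself [2, Appendix A]. Theorem 4 builds on the simplex obstruction to regression with $d$ responses [5, Proposition 3.2] and on Szarek's idea of combining singular value estimates with a union bound over bases [18].

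## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Vectors are columns, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. The orthogonal projection onto a subspace $F$ is $P_F$, and $E\ominus F$ is the orthogonal complement of $F$ in $E$. The letters $c,C,d_0$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Pure exploration with low rank reward

The known kernel $U\in\mathbb R^{N\times d}$ has rank $d\ge2$ and rows $u_1^\top,\dots,u_N^\top$. The seed vectors $v_1,v_2,\dots$ are i.i.d. with unknown mean $v$, and they satisfy $Uv_t\in[-1,1]^N$. In round $t$ the learner pulls an arm $I_t$ and receives $y_t=\langle u_{I_t},v_t\rangle$. After $n$ rounds it recommends $J_n\in[N]$, and its simple regret is
$$r_n=\max_{i\in[N]}\langle u_i,v\rangle-\langle u_{J_n},v\rangle .$$
An algorithm is *oblivious* if it chooses its pulls without looking at the rewards. It is *confined to* $S\subseteq[N]$ if $I_t\in S$ almost surely for all $t$. It may still recommend any arm.

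### 2.2 Stable pools

Fix an integer $0\le s\le d$ and let $m=d+s$. For a set $S$ of arms, put $A_S=\sum_{i\in S}u_iu_i^\top$. A *pool* is a set $S$ with $|S|\le m$ and $\det A_S>0$.

For $k\in\{1,2,\dots,\infty\}$, a pool $S$ is *$k$-stable* if $\det A_{S'}\le\det A_S$ for every pool $S'$ with $|S'\setminus S|\le k$. The $\infty$-stable pools are those of maximal determinant. For $s=0$, Cramer's rule shows that the $1$-stable pools are the barycentric spanners, that is, the bases in which every arm has coordinates in $[-1,1]$.

The *cyclic algorithm* on $S$ pulls the arms of $S$ in turn. It recommends an arm maximising $\langle u_i,\hat v\rangle$, where $\hat v$ is the least squares estimate. It is oblivious and does not need to know $n$. For $s=0$ it is the algorithm of [12].

**Theorem 1** ([12, Theorem 5 and Proposition 1])**.** *On a barycentric spanner, the cyclic algorithm has $\mathbb E[r_n]=O(d\sqrt{\ln N/n})$.*

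To state our rates, let $L=\min\{d,\lfloor\log_2N\rfloor\}$ and $\kappa=\min\{k,L\}$, and define
$$\phi(s,k)=\sqrt{\frac L{s+\kappa}}+\ln\frac{s+\kappa}{s+1}.$$
In particular, $\phi(s,1)=\sqrt{L/(s+1)}$ and $\phi(s,\infty)\asymp\ln\big(1+\sqrt{L/(s+1)}\big)$.

Let $\nu$ be the number of integers $l\ge0$ with $s<2^l\le\kappa$. Then
$$\phi(s,k)\asymp\sqrt{L/(s+\kappa)}+\nu.\tag{1}$$
Indeed, if $\kappa>s$, the square root is at least $1/\sqrt2$, and $\nu$ is within $2$ of $\log_2\frac{s+\kappa}{s+1}$. If $\kappa\le s$, then $\nu=0$ and $\ln\frac{s+\kappa}{s+1}\le\kappa/s\le\sqrt{2L/(s+\kappa)}$.

Throughout, $\ell=\lfloor\log_2L\rfloor$ and $b_l=\min\{2^l,k\}$ for $l\ge0$.

## 3 Main Result

Section 3.1 proves the upper bound and gives an efficient algorithm. Section 3.2 constructs the matching kernel. Section 3.3 treats arbitrary pools.

### 3.1 Low rank reward with a stable pool

Given a pool $S$, put $x_i=A_S^{-1/2}u_i$. Note that $|x_i|\le1$ for $i\in S$. For a subspace $F$, define the width
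$$W(F)=\mathbb E\max_{i\in[N]}|\langle x_i,P_Fg\rangle| .$$
It is subadditive over orthogonal decompositions. The Cauchy–Schwarz inequality and the standard bound on Gaussian maxima give
$$\max_i|P_Fx_i|\le\rho\quad\Longrightarrow\quad W(F)\le\rho\sqrt{\min\{\dim F,\,2\ln 2N\}}.\tag{2}$$

The following standard reduction is proved in Section 5.1.

**Lemma 1.** *For $n\ge m$, the cyclic algorithm on $S$ has $\mathbb E[r_n]\le8\sqrt{m/n}\,W(\mathbb R^d)$.*

The next lemma shows that, in a stable pool, the arms can be long in only a few directions. For $1\le b\le d$, let $\rho_b=\sqrt{6ed/(s+b)}$.

**Lemma 2.** *Let $P$ be an orthogonal projection. Suppose that $i_1,\dots,i_b$ are arms such that each $Px_{i_j}$ is at distance more than $\rho_b$ from the span of $Px_{i_1},\dots,Px_{i_{j-1}}$. Add these arms to $S$. Then, while more than $m$ arms remain, delete the arm whose removal leaves the largest determinant. The resulting pool $S'$ has $|S'\setminus S|\le b$ and $\det A_{S'}\ge2^b\det A_S$.*

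*Proof.* The added arms are distinct, and they lie outside $S$ because $\rho_b>1$. Let $Y$ be the matrix with rows $x_{i_j}^\top$. Adding the arms multiplies the determinant by
$$\det(\mathrm{Id}+YY^\top)\ge\det(YPY^\top)\ge\rho_b^{2b}.$$

Deleting $i$ from a spanning set $T$ multiplies the determinant by $1-u_i^\top A_T^{-1}u_i$. The numbers $u_i^\top A_T^{-1}u_i$ sum to $d$ over $i\in T$. So if $|T|=m+j$, the best deletion keeps at least a fraction $(s+j)/(m+j)$.

We have $m+j\le3d$ and $s+j\ge(s+b)j/b$ for $j\le b$, and $b!\ge(b/e)^b$. Hence all the deletions together keep at least
$$\prod_{j=1}^b\frac{s+j}{m+j}\ge\Big(\frac{s+b}{3ed}\Big)^b=2^b\rho_b^{-2b}.\qquad\square$$

**Theorem 2.** *For every kernel, every $k$-stable pool and every seed distribution, the cyclic algorithm satisfies*
$$\mathbb E[r_n]\le C\,\frac{d\,\phi(s,k)}{\sqrt n}.$$

*Proof.* If $n<m$, the claim follows from $r_n\le2$ and $\phi(s,k)\ge(2d)^{-1/2}$. So assume $n\ge m$.

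We construct subspaces $\mathbb R^d=E_{\ell+1}\supseteq E_\ell\supseteq\dots\supseteq E_0$. Given $E_{l+1}$, start with $E_l=\{0\}$. While some arm has $|P_{E_{l+1}\ominus E_l}x_i|>\rho_{b_l}$, enlarge $E_l$ by the vector $P_{E_{l+1}}x_i$. If this happened $b_l$ times, Lemma 2 would contradict $k$-stability. Therefore $\dim E_l<b_l\le2^l$, and in particular $E_0=\{0\}$.

The spaces $F_l=E_{l+1}\ominus E_l$, $0\le l\le\ell$, form an orthogonal decomposition of $\mathbb R^d$, and every arm has $|P_{F_l}x_i|\le\rho_{b_l}$. For $l<\ell$ we have $\dim F_l<2^{l+1}$. For $l=\ell$ we have $\min\{d,2\ln2N\}\le5L<10\cdot2^\ell$. By (2),
$$W(\mathbb R^d)\le\sum_{l=0}^\ell\rho_{b_l}\sqrt{10\cdot2^l}\le C\sqrt d\sum_{l=0}^{\ell}\sqrt{\frac{2^l}{s+b_l}}.\tag{3}$$

In the last sum, the terms with $2^l>\kappa$ form a geometric series with total $O(\sqrt{L/(s+\kappa)})$. The terms with $2^l\le\min\{s,\kappa\}$, if there are any, have total $O(\sqrt{\min\{s,\kappa\}/s})=O(\sqrt{L/(s+\kappa)})$. Each of the other $\nu$ terms is at most $1$. By (1), $W(\mathbb R^d)\le C\sqrt d\,\phi(s,k)$, and Lemma 1 completes the proof. $\square$

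This proof can be turned into an algorithm. Suppose that an oracle, given $z$, returns an arm maximising $\langle u_i,z\rangle$, together with its row. By [1], $O(d^2\ln d)$ calls suffice to find a $2$-approximate spanner, that is, $d$ arms in whose basis every arm has coordinates in $[-2,2]$.

**Algorithm 1** (pool selection with failure probability $\delta$)

1. Let $S$ be a $2$-approximate spanner. Put $h=\lceil4\ln(2L(1+d\log_24m)/\delta)\rceil$.
2. Put $E_{\ell+1}=\mathbb R^d$. For $l=\ell,\dots,0$, set $E_l=\{0\}$ and repeat the following.
   - (a) Let $F=E_{l+1}\ominus E_l$. For each of $h$ fresh Gaussian vectors $g$, use two oracle calls to find an arm maximising $|\langle x_i,P_Fg\rangle|$.
   - (b) If all these arms have $|P_Fx_i|\le\rho_{2^l}$, end this level.
   - (c) Otherwise, select one that violates this bound and enlarge $E_l$ by $P_{E_{l+1}}x_i$. If $2^l$ arms have now been selected at this level, update $S$ by Lemma 2, recompute $A_S$, and restart step 2.
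3. Output $S$.

**Proposition 1.** *Algorithm 1 makes $O(d^2\ln d+dL\ln d\,\ln(d/\delta))$ oracle calls. With probability at least $1-\delta$, the cyclic algorithm on its output has $\mathbb E[r_n]\le Cd\,\phi(s,\infty)/\sqrt n$ for all $n$ and all seed distributions.*

The proof is in Section 5.2.

### 3.2 Lower bound for stable pools

The noise in a lower bound has to come from the seed vector. We use the following family, whose properties are checked in Section 5.3.

**Lemma 3.** *Let $\|Uz\|_\infty\le1$ and $\|U\theta\|_\infty\le1/2$. Let $\mathcal D_\theta$ be the law of*
$$\xi z+\tfrac12(1-\xi^2)\theta,\qquad \xi\text{ uniform on }[-1,1].$$
*This is an admissible seed distribution with mean $\theta/3$. If $\langle u_i,z\rangle=\pm1$, the Kullback–Leibler divergence between the reward laws of arm $i$ under $\mathcal D_\theta$ and $\mathcal D_{\theta'}$ is at most $24\langle u_i,\theta-\theta'\rangle^2$.*

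**Theorem 3.** *Let $d\ge d_0$, $N\ge4d$, $0\le s\le d/8$ and $1\le k\le\infty$. There are a kernel and a $k$-stable pool $S$ with the following property. For every $n$ and every algorithm confined to $S$, oblivious or not, some seed distribution gives*
$$\mathbb E[r_n]\ge c\min\Big\{1,\frac{d\,\phi(s,k)}{\sqrt n}\Big\}.$$
*For $k=\infty$, $S$ is the only pool of maximal determinant.*

The example makes the scales in (3) contribute simultaneously. Their regrets add up, whereas the determinant bound for each column is governed by a single scale.

*Proof.* **Step 1: the kernel.** Let $D$ be the power of two in $(d/4,d/2]$. Let $\mathcal B_l$ be the partition of $[D]$ into $2^l$ equal intervals, which we call dyadic intervals of level $l$. For $l\le\ell-2$, these intervals have length at least $2$. For such an interval $B$, the Haar vector $h_B\in\mathbb R^d$ equals $1$ on the left half of $B$, $-1$ on its right half, and $0$ elsewhere. The Haar vectors are orthogonal, and $|h_B|^2=D2^{-l}$.

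Define amplitudes and a set of active levels by
$$a_l=\max\{s,b_l\}^{-1/2}\quad(l\ge0),\qquad\Lambda=\{0\le l\le\ell-2: s<2^l\le k\}\cup\{\ell-2\}.$$
Every active level other than $\ell-2$ has $a_l=2^{-l/2}$. The sequence $(a_l)$ is non-increasing, so
$$\sum_{l'\in\Lambda,\ l'\ge l}a_{l'}\le\Big(\frac1{1-2^{-1/2}}+1\Big)a_l\le4.5\,a_l\qquad\text{for all }l\ge0.\tag{4}$$

If $s\ge1$, put $q=\lfloor D/s\rfloor+1$ and choose $s$ disjoint blocks of $q-1$ coordinates in $[d]\setminus[D]$. Then $q\ge\max\{3,D/s\}$. If $s=0$, put $q=3$. The kernel has the following rows:

- the unit vectors $e_1,\dots,e_d$ and the indicator vectors of the $s$ blocks, which together form $S$;
- for every choice of signs $\tau=(\tau_B)$, the *Haar arm*
$$f_\tau=\frac1{25}\sum_{l\in\Lambda}a_l\sum_{B\in\mathcal B_l}\tau_Bh_B;$$
- zero rows, to bring the total to $N$.

There are fewer than $L/2$ signs, and hence at most $N/2$ Haar arms. Since $m\le N/2$, all rows fit. We have $\det A_S=q^s$.

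**Step 2: a determinant estimate.** Let $Y$ be a matrix whose rows are $t$ Haar arms. Let $Y_K$ be its restriction to a set of columns $K=\{p_1<\dots<p_j\}\subseteq[D]$, where $j\le k$. We claim that
$$\det(Y_K^\top Y_K)\le\frac{(t/3)^j}{\prod_{r=1}^j\max\{s,r\}}.\tag{5}$$

For each $r\ge2$, replace column $p_r$ by its difference with the original column $p_{r-1}$. This does not change the determinant. Give the new column the level of the smallest dyadic interval that contains $p_{r-1}$ and $p_r$, and give the first column level $0$.

The midpoint of that interval separates $p_{r-1}$ from $p_r$, so different values of $r$ give different intervals. There are $2^{l+1}-1$ dyadic intervals of level at most $l$. Hence at most $2^{l+1}$ columns have level at most $l$.

Haar vectors of level less than $l$ are constant on each interval of level $l$. By (4), every entry of a column of level $l$ therefore has absolute value at most $9a_l/25$. This also holds for the first column.

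Now sort the columns by level. If the $r$-th has level $l$, then $2^l\ge r/2$. Since $r\le k$, we get $b_l\ge r/2$ and $a_l^2\le2/\max\{s,r\}$. The squared norm of this column is thus at most
$$\frac{162}{625}\cdot\frac t{\max\{s,r\}}\le\frac t{3\max\{s,r\}}.$$
Hadamard's inequality gives (5).

**Step 3: stability.** Let $S'$ be a pool containing $t\le k$ Haar arms, and let $Y$ be their matrix. Put $T=\{p\in[D]:e_p\notin S'\}$ and $\sigma=t-|T|$. The matrix $A_{S'}$ is block diagonal with respect to $[D]$ and its complement. Write $\det A_{S'}=\Delta_1\Delta_2$ accordingly.

The first part has $D+\sigma$ non-zero arms, and the second has at most $d-D+s-\sigma$. Since $S'$ spans $\mathbb R^d$, we have $0\le\sigma\le s$.

Each of the $s$ coordinate blocks has $q$ available arms, of which $S'$ must contain at least $q-1$. The block contributes a factor $q$ to $\Delta_2$ if all its arms are present, and a factor $1$ otherwise. Therefore $\Delta_2\le q^{s-\sigma}$.

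Expanding $\Delta_1$ in principal minors gives
$$\Delta_1=\sum_{T\subseteq K\subseteq[D]}\det(Y_K^\top Y_K),$$
where the empty determinant is $1$. Only sets of size $j\le t$ contribute. Put $i=j-|T|=\sigma-(t-j)$. There are at most $D^i/i!$ such sets of size $j$, and $\prod_{r\le j}\max\{s,r\}\ge s^i\,j!/i!$. (If $s=0$, then $i=0$ and $s^i=1$.) By (5) and the choice of $q$,
$$\Delta_1\le\sum_{j=|T|}^tq^{\sigma-(t-j)}\frac{(t/3)^j}{j!}\le q^\sigma3^{-t}\sum_{j\ge0}\frac{t^j}{j!}=q^\sigma\Big(\frac e3\Big)^t .$$
Thus $\det A_{S'}\le(e/3)^t\det A_S$, and $S$ is $k$-stable. Equality of the determinants forces $t=0$ and then $S'=S$. This proves uniqueness for $k=\infty$.

**Step 4: the seed distributions.** Let $\Psi=\sum_{l\in\Lambda}2^{l/2}a_l$. The level $\ell-2$ contributes at least $\sqrt{L/(8(s+\kappa))}$, which is at least $1/4$ if $\nu\ge1$. All but at most two of the levels counted by $\nu$ are active, and each of these contributes $1$. By (1), $\Psi\ge c\,\phi(s,k)$.

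For a choice of signs $\omega=(\omega_B)$, define
$$\theta_\omega=\epsilon\sum_{l\in\Lambda}2^{l/2}\sum_{B\in\mathcal B_l}\omega_Bh_B,\qquad\epsilon=\min\Big\{\frac1{14\sqrt n},\frac{25}{2D\Psi}\Big\}.$$
With $\beta_l=\epsilon Da_l2^{-l/2}/25$, orthogonality gives
$$\langle f_\tau,\theta_\omega\rangle=\sum_{l\in\Lambda}\beta_l\sum_{B\in\mathcal B_l}\tau_B\omega_B.$$
The maximum over $\tau$ is $G=\sum_{l\in\Lambda}2^l\beta_l=\epsilon D\Psi/25\le1/2$.

Every arm that is not a Haar arm has $|\langle u_i,\theta_\omega\rangle|\le\|\theta_\omega\|_\infty\le3.5\,\epsilon2^{(\ell-2)/2}$. Since $a_{\ell-2}\ge D^{-1/2}$, we have $G\ge\epsilon\sqrt D\,2^{(\ell-2)/2}/25$. So for $d\ge d_0$ these arms satisfy $|\langle u_i,\theta_\omega\rangle|\le G/2$.

Apply Lemma 3 with $z=e_1+\dots+e_D$, which is orthogonal to all rows except $e_1,\dots,e_D$. The other arms of $S$ always return $0$.

**Step 5: the regret.** We use Assouad's method. Put $\hat\omega=\tau$ if $f_\tau$ is recommended, and let $\hat\omega$ be the all-ones vector otherwise. In either case, under $\mathcal D_{\theta_\omega}$,
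$$r_n\ge\frac16\sum_{l\in\Lambda}\beta_l\sum_{B\in\mathcal B_l}\mathbf 1[\hat\omega_B\ne\omega_B].\tag{6}$$

Let $\mathbb P_\omega$ be the law of the whole interaction, and let $\omega^B$ be $\omega$ with the sign at $B$ reversed. Let $n_B$ count the pulls of arms $e_p$ with $p\in B$. For $B\in\mathcal B_l$, the chain rule and Lemma 3 give
$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^B})\le96\,\epsilon^22^l\,\mathbb E_\omega[n_B].$$

Fix $l$, and average over uniform $\omega$ and uniform $B\in\mathcal B_l$. The intervals of one level are disjoint, so the average divergence is at most $96\epsilon^2n<1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Pairing $\omega$ with $\omega^B$ shows that the average of $\mathbb P_\omega(\hat\omega_B\ne\omega_B)$ is at least $1/4$.

By (6), some $\omega$ has $\mathbb E_\omega[r_n]\ge G/24$. Finally, $G=\min\{D\Psi/(350\sqrt n),\,1/2\}$. $\square$

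**Corollary 1.** *Let $d\ge d_0$ and $N\ge4d$. The worst-case simple regret of the maximal determinant algorithm of [12] is $\Theta(\min\{1,d\ln L/\sqrt n\})$. If an arbitrary barycentric spanner may be used, it is $\Theta(\min\{1,d\sqrt{L/n}\})$.*

*Proof.* Apply Theorems 2 and 3 with $s=0$, first for $k=\infty$ and then for $k=1$. $\square$

**Remark 1.** An exact spanner is also an approximate spanner. Hence, for $N\le2^d$, the factor $\sqrt{\ln N}$ in [12, Proposition 1] cannot be reduced using the spanner guarantee alone. Algorithm 1 reduces it to $\ln\ln N$ with the same kind of oracle and the same number of arms.

### 3.3 Lower bound for all pools

We now allow any rule for choosing the pool from the kernel.

**Theorem 4.** *Let $d\ge d_0$, $N\ge4d$ and $0\le s\le d/8$. There is a kernel with the following property. For every $n$, every set $S$ of at most $d+s$ arms, and every oblivious algorithm confined to $S$, some seed distribution gives*
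$$\mathbb E[r_n]\ge c\min\left\{1,\ \frac d{\sqrt n}\left(\sqrt{\frac{\ln(s+2)}{s+1}}+\sqrt{\frac L{s+\sqrt{dL}}}\right)\right\}.$$

**Proof sketch:** For the first term we take a direct sum of simplices, so that every pool misses a vertex in many of them. For the second term we take random vertices of the cube. With $j\asymp s+\sqrt{dL}$, the inverse information matrix of every design on $d+s$ arms then has trace $\Omega(d^2/j)$, even after its $j/2$ largest eigenvalues are discarded. This lets us make any one of many unpulled arms optimal while hardly changing the rewards in the pool. The full proof is in Section 5.4.

Let $R_n(s)$ be the supremum, over $N\times d$ kernels, of the minimax simple regret of oblivious algorithms confined to some set of at most $d+s$ arms. Theorems 2 and 4 give the following.

**Corollary 2.** *Let $d\ge d_0$ and $N\ge4d$. If $\sqrt{dL}\le s\le d/8$, then*
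$$R_n(s)\asymp\min\big\{1,\ d\sqrt{L/(sn)}\big\}.$$
*If $n\ge d^2$, then $c\,d/\sqrt n\le R_n(0)\le C\,d\ln L/\sqrt n$.*

**Remark 2.** A pool of $2d$ arms gives regret $O(\sqrt{dL/n})$. If $L=o(d)$ and $n\ge d^2$, Theorem 4 shows that this rate is out of reach for oblivious samplers supported on $(1+o(1))d$ arms.

## 4 Conclusion and future work

We determined the worst-case simple regret of pools chosen by their determinant, as a function of the number of arms, the pool size and the exchange size. For the fixed-kernel algorithm of [12], the dependence on $N$ is exactly $\ln\ln N$ up to $N=2^d$. We also determined the minimax regret over all pools with between $\sqrt{dL}$ and $d/8$ spare arms.

For $s<\sqrt{dL}$, our bounds on the best pool do not match in general. In particular, we do not know whether another rule for choosing $d$ arms always achieves $O(d/\sqrt n)$. Theorem 4 also does not cover samplers that draw their pool at random, or choose it adaptively, from a larger set.

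## 5 Supplementary material

### 5.1 Proof of Lemma 1

Write $\|w\|=\max_i|\langle u_i,w\rangle|$, so that $r_n\le2\|\hat v-v\|$. The cyclic schedule gives
$$\Gamma:=\sum_{t\le n}u_{I_t}u_{I_t}^\top\succeq\frac n{2m}A_S.$$
With $z_t=\Gamma^{-1}u_{I_t}$ we have $\hat v-v=\sum_t(y_t-\mathbb Ey_t)z_t$. The $y_t$ are independent and lie in $[-1,1]$.

Let $\varepsilon_t$ be independent uniform signs, and let $g_t$ be independent standard normal variables. Symmetrisation, the contraction principle and the comparison of Rademacher with Gaussian sums [10, Chapters 4 and 6] give, in this order,
$$\mathbb E\|\hat v-v\|\le2\,\mathbb E\Big\|\sum_t\varepsilon_ty_tz_t\Big\|\le2\,\mathbb E\Big\|\sum_t\varepsilon_tz_t\Big\|\le\sqrt{2\pi}\,\mathbb E\Big\|\sum_tg_tz_t\Big\|.$$
The last sum is Gaussian with covariance $\Gamma^{-1}\preceq(2m/n)A_S^{-1}$. The expected norm of a centred Gaussian vector is monotone in its covariance. Hence $\mathbb E[r_n]\le4\sqrt{\pi m/n}\,W(\mathbb R^d)$. $\square$

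### 5.2 Proof of Proposition 1

In the coordinates of the initial spanner, $\det A_S$ starts at $1$. By Hadamard's inequality it never exceeds $(4m)^d$. Each restart at least doubles it, so step 2 is started at most $1+d\log_24m$ times. Each time, (a) is executed at most $\sum_{l\le\ell}2^l<2L$ times. This gives the bound on oracle calls.

Consider one execution of (a), and condition on the past. Write $\rho=\rho_{2^l}$. Let $\mathcal E$ be the event that the arm found for a single Gaussian vector has $|P_Fx_i|>\rho$. If $\mathbb P(\mathcal E)>1/4$, the level ends in (b) with probability at most $e^{-h/4}$. By the choice of $h$ and a union bound, with probability at least $1-\delta$, levels end in (b) only when $\mathbb P(\mathcal E)\le1/4$.

Suppose that $\mathbb P(\mathcal E)\le1/4$, and let $Z=\max_i|\langle x_i,P_Fg\rangle|$. As a function of $g$, it has Lipschitz constant $\max_i|P_Fx_i|\le\sqrt{\pi/2}\,\mathbb EZ$. The Gaussian Poincaré inequality gives $\mathbb EZ^2\le(1+\pi/2)(\mathbb EZ)^2$.

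Outside $\mathcal E$, the maximum is attained by an arm with $|P_Fx_i|\le\rho$. Applying (2) to those arms, with $R=\rho\sqrt{\min\{\dim F,2\ln2N\}}$, we obtain
$$\mathbb EZ\le R+\sqrt{\mathbb P(\mathcal E)\,\mathbb EZ^2}\le R+0.81\,\mathbb EZ.$$
So $W(F)\le6R$.

In the last run of step 2, every level ends in (b) with $\dim E_l<2^l$. Thus (3) holds for $k=\infty$ with an extra factor $6$, and the rest of the proof of Theorem 2 applies. $\square$

### 5.3 Proof of Lemma 3

Admissibility follows from $|\xi|+(1-\xi^2)/2\le1$. The mean is $\theta/3$ because $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/3$.

By the symmetry of $\xi$, we may assume that $\langle u_i,z\rangle=1$. With $\mu=\langle u_i,\theta\rangle$, the reward is $y=\xi+\mu(1-\xi^2)/2$. This is an increasing bijection of $[-1,1]$ with derivative
$$1-\mu\xi=\sqrt{1-2\mu y+\mu^2}=:R\in[1/2,3/2].$$
So $y$ has density $\pi_\mu(y)=1/(2R)\ge1/3$ on $[-1,1]$. Since $R^2=(y-\mu)^2+1-y^2$, we have $|\partial_\mu\pi_\mu|=|y-\mu|/(2R^3)\le2$. Therefore
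$$\mathrm{KL}(\pi_\mu\|\pi_{\mu'})\le\int_{-1}^1\frac{(\pi_\mu-\pi_{\mu'})^2}{\pi_{\mu'}}\,dy\le24(\mu-\mu')^2.\qquad\square$$

### 5.4 Proof of Theorem 4

Suppose first that the algorithm is confined to a set that does not span $\mathbb R^d$. Take $\theta$ orthogonal to this set with $\|U\theta\|_\infty=1$. The constant seeds $\theta$ and $-\theta$ give the same observations, and their expected regrets sum to at least $1$. So we need only consider spanning sets.

Let $n_i$ be the expected number of pulls of arm $i$. It does not depend on the seed distribution, because the algorithm is oblivious.

**Lemma 4.** *Suppose that some $z$ has $\langle u_i,z\rangle=\pm1$ for all non-zero rows. Let $\mathcal A$ be a set of at least four arms. Suppose that for each $a\in\mathcal A$ there is a vector $\theta_a$ with*
$$\langle u_a,\theta_a\rangle=1,\qquad|\langle u_i,\theta_a\rangle|\le\tfrac12\ \ (i\ne a),\qquad\sum_in_i\langle u_i,\theta_a\rangle^2\le V.$$
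*Then some seed distribution gives $\mathbb E[r_n]\ge c\min\{1,\sqrt{\ln|\mathcal A|/V}\}$.*

*Proof.* Let $\epsilon=\min\{1/2,\sqrt{\ln|\mathcal A|/(96V)}\}$, and use the seeds $\mathcal D_{\epsilon\theta_a}$ with $a$ uniform on $\mathcal A$. By Lemma 3, the law of the interaction under each of them has divergence at most $\frac14\ln|\mathcal A|$ from the law under $\mathcal D_0$. Fano's inequality gives
$$\mathbb P(J_n\ne a)\ge1-\frac{\frac14\ln|\mathcal A|+\ln2}{\ln|\mathcal A|}\ge\frac14.$$
Each such error costs at least $\epsilon/6$. $\square$

We give one kernel for each term in the theorem. The theorem follows by using the kernel for the larger term.

**The first term.** Let $q$ be the largest odd integer that is at most $d/(2s+8)$. Then $q\ge3$ and $q\asymp d/(s+1)$. Choose $2s+8$ disjoint blocks of $q$ coordinates. The rows of the kernel are $e_1,\dots,e_d$, the alternating sum of the unit vectors of each block, and zero rows. Lemma 4 applies with $z=(1,\dots,1)$.

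The $q+1$ arms of a block satisfy a single linear relation, whose coefficients are $\pm1$. A spanning set of at most $d+s$ arms misses at most one arm in each block, so it misses exactly one in at least $s+8$ blocks. At least $(s+8)/2$ of these blocks receive at most $2n/(s+8)$ pulls in expectation. Let $\mathcal A$ be the set of their missing arms.

For $a\in\mathcal A$, choose $\theta_a$ supported on its block so that the other $q$ arms have values $\pm1/q$, with signs that give $a$ the value $1$. Lemma 4 with $V=2n/((s+8)q^2)$ gives the first term.

If $N<d^2$, the first term dominates the second up to a constant. Indeed, for $s\ge d^{1/4}$ we have $L\le C\ln(s+2)$. For $s<d^{1/4}$ we have $L/\sqrt{dL}\le Cd^{-1/4}$. From now on, assume $N\ge d^2$.

**The second term.** Let $M=\min\{N,\lfloor e^{d/40000}\rfloor\}$, and let $j$ be the smallest even integer that is at least $s+20\sqrt{d\ln M}$. For $d\ge d_0$,
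$$M\ge d^2,\qquad\ln M\asymp L,\qquad j\asymp s+\sqrt{dL},\qquad j\le d/4.$$
Let $u_1,\dots,u_M$ be independent and uniform on $\{\pm1\}^d$, and let the remaining rows be zero. Lemma 4 applies with $z=e_1$.

A *design* is a set $S\subseteq[M]$ of size $m$ together with positive weights $p_i$, $i\in S$, that are multiples of $1/m$ and have sum at most $2$. There are at most $(4M)^m$ designs.

For a design whose arms span $\mathbb R^d$, put $A=\sum_{i\in S}p_iu_iu_i^\top$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^{-1}$. Let $Q$ be obtained from $A^{-1}$ by replacing each $\lambda_i$ with $\min\{\lambda_i,\lambda_{j/2}\}$, and let $H=\operatorname{tr}Q$. Then
$$QAQ\preceq Q,\qquad\|Q\|_{\mathrm{op}}\le2H/j.\tag{7}$$

We show that, with probability tending to $1$ as $d\to\infty$, the kernel has rank $d$ and every spanning design has the following two properties.

- **(i)** $H\ge d^2/(512j)$.
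- **(ii)** At least $M/2$ arms $a$ satisfy $u_a^\top Qu_a\ge H/2$ and $|u_i^\top Qu_a|\le H/4$ for all $i\ne a$.

The claim on the rank holds because $M\ge d^2$ and a random sign vector lies in a given proper subspace with probability at most $1/2$.

*Proof of (i).* Fix $T\subseteq S\subseteq[M]$ with $|S|=m$ and $|T|=2j$. Then $|S\setminus T|\le d-j$. Using only the rows in $S\setminus T$, choose an orthogonal projection $P$ of rank $j$ that annihilates them. For $i\in T$, conditionally on those rows,
$$\mathbb E\,e^{|Pu_i|^2/4}=\mathbb E\,e^{\langle Pg,u_i\rangle/\sqrt2}\le\mathbb E\,e^{|Pg|^2/4}=2^{j/2}.$$
By independence and Markov's inequality, the bound
$$\sum_{i\in T}|Pu_i|^2\le8j^2\tag{8}$$
fails with probability at most $2^{j^2}e^{-2j^2}\le M^{-400d}$. There are at most $M^m\le M^{2d}$ pairs $(S,T)$. So with probability tending to $1$, (8) holds for all of them.

Now fix a spanning design and put $w_i=p_iA^{-1}u_i$. Then
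$$\sum_{i\in S}w_iu_i^\top=\mathrm{Id},\qquad\sum_{i\in S}w_iw_i^\top/p_i=A^{-1}.$$
Let $\Pi$ be the projection onto the span of the last $d-j/2$ eigenvectors of $A^{-1}$. For every $T$ as above, we have $P=\sum_{i\in T}w_i(Pu_i)^\top$. Hence, by (8),
$$\frac j2\le\operatorname{tr}(\Pi P)=\sum_{i\in T}\langle\Pi w_i,Pu_i\rangle\le\Big(8j^2\sum_{i\in T}|\Pi w_i|^2\Big)^{1/2}.$$

Thus $\sum_{i\in T}|\Pi w_i|^2\ge1/32$ for every $T\subseteq S$ of size $2j$. It follows that at least $m-2j\ge d/2$ indices have $|\Pi w_i|^2\ge1/(64j)$. Their weights sum to at most $2$, so the reciprocals of their weights sum to at least $d^2/8$. Therefore
$$H\ge\operatorname{tr}(\Pi A^{-1})=\sum_{i\in S}\frac{|\Pi w_i|^2}{p_i}\ge\frac{d^2}{512j}.$$

*Proof of (ii).* Fix a design and condition on its rows, which we may assume to span $\mathbb R^d$. This fixes $Q$. For $a\in[M]\setminus S$, the variable $u_a^\top Qu_a$ has mean $H$ and variance at most $2\operatorname{tr}Q^2\le4H^2/j$. So it is below $H/2$ with probability at most $16/j$.

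For a fixed sign vector $u$, (7) gives $|Qu|^2\le4H^2d/j^2$. By Hoeffding's inequality,
$$\mathbb P\big(|u^\top Qu_a|>H/4\big)\le2e^{-j^2/(128d)}\le2M^{-3}.$$

Call $a\in[M]\setminus S$ *left-bad* if $u_a^\top Qu_a<H/2$, or if $|u_i^\top Qu_a|>H/4$ for some $i<a$. Call it *right-bad* if $|u_i^\top Qu_a|>H/4$ for some $i>a$.

Reveal the rows outside $S$ in increasing order. Given the past, each is left-bad with probability at most $16/j+2M^{-2}\le1/10$. By the Azuma–Hoeffding inequality, more than $M/5$ arms are left-bad with probability at most $e^{-M/50}$. Revealing the rows in decreasing order gives the same bound for right-bad arms.

The union bound over all designs is $2(4M)^me^{-M/50}$, which tends to $0$ because $m\le2\sqrt M$. Outside this event, every spanning design leaves at least $M-m-2M/5\ge M/2$ arms that are bad in neither sense.

*Conclusion.* Fix a kernel of rank $d$ with properties (i) and (ii). Take an oblivious algorithm confined to at most $m$ arms. Let $S\subseteq[M]$ be a set of size $m$ that contains all its non-zero arms. As shown above, we may assume that $S$ spans $\mathbb R^d$. The weights $p_i=(1+\lfloor mn_i/n\rfloor)/m$ form a design, and $n_i\le np_i$ for $i\in S$.

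Let $\mathcal A$ be the set of arms given by (ii), and put $\theta_a=Qu_a/(u_a^\top Qu_a)$ for $a\in\mathcal A$. The first two conditions of Lemma 4 hold by (ii). By (7),
$$\sum_in_i\langle u_i,\theta_a\rangle^2\le n\,\theta_a^\top A\theta_a\le\frac n{u_a^\top Qu_a}\le\frac{2n}H.$$
Lemma 4 and (i) now give a seed distribution with
$$\mathbb E[r_n]\ge c\min\Big\{1,\sqrt{\frac{d^2\ln M}{jn}}\Big\}.$$
Since $\ln M\asymp L$ and $j\asymp s+\sqrt{dL}$, this is the second term of the theorem. $\square$
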